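# Zero-Variance Masking in Group Relative Policy Optimization: Optimal Amplification and the Loss of Policy Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mroueh et al. (2025) propose to stabilize KL-regularized GRPO by masking groups whose rewards all agree. Such groups have zero advantage, so the mask acts only on the KL penalty. We determine what this gains and loses in the expected training dynamics, for binary rewards and any group size. For tabular policies, masking reduces the number of reference swaps needed to solve a prompt of initial success probability $p_0$ from order $\log(1/p_0)$ to at most $\log^*(1/p_0)+O(1)$. No method with bounded KL movement per stage improves this bound by more than an additive constant. With shared parameters, masking admits no improvement guarantee: it can drive the success probability of every prompt from nearly one to nearly zero, even for a two-parameter log-linear policy. Among all KL coefficients that depend on the group's number of correct answers, only the constant ones avoid this collapse.

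## 1. Introduction

Group Relative Policy Optimization (GRPO) (Shao et al., 2024) trains a language model by standardizing rewards within a group of responses and penalizing the KL divergence from a reference policy. Its iterative form runs in stages and replaces the reference by the current policy after each one.

Mroueh et al. (2025) prove a policy improvement bound for GRPO whose penalty term blows up when the reward variance is small. This leads them to mask zero-variance groups, following DAPO (Yu et al., 2025), and they report more stable training and higher accuracy. Their masked objective (their Equation 8) differs from DAPO in keeping a KL penalty, which is masked together with the advantage.

We ask how much improvement this objective can guarantee. The answer depends on whether prompts share parameters. Our contributions are as follows.

- In Section 3.1 we show that one masked stage lifts a tabular success probability $p_0$ to at least order $1/\log(1/p_0)$, whereas an unmasked stage gains a constant factor. This gives an iterated-logarithm bound on the number of stages, and we prove a matching lower bound.
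- In Section 3.2 we construct instances on which masked GRPO loses almost all reward on every prompt. Training is on-policy and the reward variances stay bounded away from zero.
- In Section 3.3 we deduce that no rule for choosing the KL coefficient from the group's rewards keeps the first effect and avoids the second. Resampling the same prompt achieves both.
- In Section 5 we give a task with $n$-token responses on which masking reduces the number of stages from $\Omega(2^n/n)$ to $O(\log n)$.

The results of Sections 3.2 and 5 also cover the token-level KL estimator used in practice. Proofs are in Appendices B–E.

## 2. GRPO with a Masked KL Penalty

Prompts $x$ are drawn from a distribution with finite support, responses $y$ lie in a finite set, and $r(x,y)\in\{0,1\}$. Every prompt has both correct and incorrect responses. The policy $\pi_\theta(y|x)>0$ is smooth in $\theta\in\mathbb R^d$. Write

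$$p_x=\mathbb E_{y\sim\pi_\theta(\cdot|x)}r(x,y),\qquad J=\mathbb E_x\,p_x,\qquad K_x=\mathsf{KL}\big(\pi_\theta(\cdot|x)\,\|\,\pi_{\rm ref}(\cdot|x)\big).$$

We use $\varsigma$ for the sigmoid and $\mathrm{kl}$ for the KL divergence between Bernoulli laws.

Suppose $k$ of the $G\ge2$ sampled responses are correct. Their empirical reward variance is $\sigma_k^2=k(G-k)/G^2$. The advantages are $\hat A_i=(r_i-k/G)/\sqrt{\sigma_k^2+\varepsilon}$ with $\varepsilon\ge0$, and $\hat A_i=0$ if $k\in\{0,G\}$. The group is *mixed* if $0<k<G$.

**KL schedules.** A *schedule* is a vector $b=(b_0,\dots,b_G)$ of nonnegative numbers. It defines the update direction

$$\frac1G\sum_{i=1}^G\hat A_i\nabla\log\pi_\theta(y_i|x)-b_k\nabla K_x. \tag{1}$$

*Unmasked GRPO* has $b_k=\beta>0$. *Masked GRPO* has $b_k=\beta\,\mathbf 1_{\{0<k<G\}}$. The mask is computed from the sampled group, since the population variance of a full-support policy never vanishes.

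Put $a_k=\sigma_k^2/\sqrt{\sigma_k^2+\varepsilon}$ for mixed groups, $a_0=a_G=0$, and $a=a_1$. For $k\sim\mathrm{Bin}(G,p)$, define

$$w(p)=\frac{\mathbb E\,a_k}{p(1-p)},\qquad h(p)=\int_0^pw,\qquad B(p)=\mathbb E\,b_k,\qquad m(p)=1-p^G-(1-p)^G.$$

**Lemma 1.** *The mean of (1) is $w(p_x)\nabla p_x-B(p_x)\nabla K_x$. Both $w$ and $B$ are polynomials, and $B$ is constant only if $b$ is. For masked GRPO, $B=\beta m$. Moreover, with $\bar a(p)=\mathbb E[a_k\mid 0<k<G]$,*

$$w_-:=\frac{1-1/G}{\sqrt{1/4+\varepsilon}}\le w\le\sqrt{G-1},\qquad \frac{w(p)}{m(p)}=\frac{\bar a(p)}{p(1-p)},\qquad a\le\bar a\le\frac12 .$$

The formula for the reward term is known (Davis and Recht, 2025; Bay and Yearick, 2026). All our theorems concern the expected dynamics

$$\dot\theta=\mathbb E_x\big[w(p_x)\nabla p_x-B(p_x)\nabla K_x\big]. \tag{2}$$

This is the usual small-learning-rate model, in which importance ratios tend to one and clipping is inactive. A *stage* sets $\pi_{\rm ref}=\pi_\theta$ and then follows (2). A *complete stage* runs to the limit of infinite time.

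**The token-level estimator.** Shao et al. (2024) estimate the KL term on the sampled tokens. This replaces $\nabla K_x$ in (1) by

$$\frac1G\sum_{i=1}^G\sum_j\Big(1-\frac{\pi_{\rm ref}(y_{ij}|x,y_{i,<j})}{\pi_\theta(y_{ij}|x,y_{i,<j})}\Big)\nabla\log\pi_\theta(y_{ij}|x,y_{i,<j}). \tag{3}$$

A result *holds for* (3) if it holds for the flow along the mean of this modified update. In those results all responses have equal length, so length normalization only rescales time.

Constant schedules satisfy the following simple guarantee, which serves as our baseline.

**Proposition 1.** *If $b_k=\beta\ge0$ for all $k$, then for every policy family and at all times in all stages,*

$$1-J\le\frac{\sqrt{G-1}}{w_-}\,(1-J_{\rm initial}).$$

*This also holds for (3) when the policy generates independent tokens.*

For $G=16$ and $\varepsilon=0$, the factor is less than $2.1$.

## 3. Reward Improvement under Masking

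### 3.1. Success Amplification for Tabular Policies

A tabular softmax policy has one logit for each prompt and response. The prompts then evolve independently, so we fix one and drop $x$. Let $p_0$ be its initial success probability, let $p_+$ be the limit after one complete stage, and set $c=a/\beta$.

**Theorem 1 (Amplification in One Stage).** *For every finite response set and every full-support reference, $p_+$ exists for both algorithms.*

1. *Unmasked GRPO satisfies $\operatorname{logit}p_+-\operatorname{logit}p_0=w(p_+)/\beta\le\sqrt{G-1}/\beta$.*
2. *For masked GRPO, either $p_+=1$, or the policy converges to a full-support policy $\pi_+$ with*

$$p_+(1-p_+)\big(\operatorname{logit}p_+-\operatorname{logit}p_0\big)=\bar a(p_+)/\beta. \tag{4}$$

*In particular, masked GRPO satisfies*

$$\boxed{p_+\ \ge\ \min\Big\{\frac12,\ \frac{c}{\log(1/p_0)}\Big\}}$$

*and, whenever $p_+\le1/2$, also $\mathsf{KL}(\pi_+\|\pi_{\rm ref})\le1/\beta$.*

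Let $\log^*X$ be the number of times the natural logarithm must be applied to $X>0$ to obtain a value at most $1$. Let $\log_+=\max\{\log,0\}$.

**Theorem 2 (Optimal Number of Stages).**

1. *Masked GRPO reaches limiting success probability $1$ after at most*
$$\boxed{\log^*(c/p_0)+\Big\lceil\frac{\log_+(1/c)}{2c}\Big\rceil+1}$$
*complete stages.*
2. *Unmasked GRPO needs at least $\frac{\beta}{\sqrt{G-1}}\log\frac{1-p_0}{p_0}$ complete stages to reach success probability $1/2$.*
3. *Let $\pi_0,\dots,\pi_S$ be any policies with $\mathsf{KL}(\pi_{j+1}\|\pi_j)\le D$ for all $j$. If their success probability goes from $p_0$ to at least $1/2$, then*
$$S\ge\log^*(1/p_0)-\log^*(4D+4).$$
*On a prompt with two responses, masked GRPO produces such a sequence with $D=1+2/\beta$.*

**Interpreting the bounds.** When $p$ is small, a reward signal arrives in a fraction of about $Gp$ of the groups. Unmasked GRPO applies the penalty in every group, so the penalty stops progress early. Masked GRPO applies reward and penalty equally often. By (4), it continues until $p\log(p/p_0)$ is of order $1/\beta$.

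The mask therefore turns the penalty into a KL budget for each prompt. For fixed $\beta,G,\varepsilon$, its worst-case number of stages is $\log^*(1/p_0)+O(1)$, and part 3 shows that no other use of a bounded budget is faster beyond the additive constant.

### 3.2. Reward Collapse with Shared Parameters

**Theorem 3 (Every Nonconstant Schedule Can Collapse).** *Let $G\ge2$, $\varepsilon\ge0$ and $0<\delta<1/2$, and let $b$ be any nonconstant schedule.*

**(a)** *There is a smooth one-parameter policy, on two equally likely prompts with four responses each, for which (2) converges and*

$$\boxed{p_x(\text{initial})\ge1-\delta,\qquad p_x(\text{limit})\le\delta\qquad\text{for both prompts.}}$$

**(b)** *There are $\lambda_0,\tau_0>0$ with the following property. For each $0<\lambda\le\lambda_0$ there is a two-parameter log-linear policy generating independent bits, on two equally likely prompts, such that:*

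- *initially $p_x\ge1-\delta$ for both prompts;*
- *under the schedule $\lambda b$, if the first stage lasts at least time $\tau_0$, then $p_x\le\delta$ for both prompts from time $\tau_0$ on, regardless of later reference swaps.*

*Part (b) also holds for the estimator (3). In both parts, the success probabilities remain in a compact subset of $(0,1)$.*

For masked GRPO, part (a) covers every $\beta>0$ and part (b) covers every sufficiently small $\beta$. On the same instances, Proposition 1 keeps the error at $O(\delta)$ both with the full penalty and with no penalty. Removing part of the penalty can thus be far worse than keeping or removing all of it.

The inequality of Mroueh et al. (2025) is not contradicted. Theorem 3 shows that it cannot be strengthened to a reward guarantee for the masked algorithm, even on-policy and with nondegenerate variances.

**The mechanism.** Along (2),

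$$\frac{d}{d\tau}\,\mathbb E_xh(p_x)=\|\dot\theta\|^2+\mathbb E_x\big[B(p_x)\dot K_x\big]. \tag{5}$$

Here $B(p_x)$ is the price of KL divergence in units of transformed reward. The policy can move away from the reference while this price is low and move back while it is high. Each round trip then loses reward. A second prompt absorbs the loss, so the round trip can be repeated.

**The examples are minimal.** For one prompt and $b\neq0$, the function $\int^p(w/B)-K$ is nondecreasing along (2), so $p$ never falls below its reference value. For a one-parameter log-linear policy, $\theta$ moves monotonically away from the reference. Then $\dot K_x\ge0$, and (5) rules out collapse.

### 3.3. From Masking to Resampling

Consider three requirements on an update rule.

- **Safety:** for every smooth policy family, the policy is never worse than its reference on all prompts at once.
- **Bounded movement:** on a tabular two-response prompt, the KL movement in a complete stage is bounded independently of $p_0$.
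- **Fast amplification:** on such a prompt, $o(\log(1/p_0))$ complete stages reach success probability $1/2$.

**Corollary 1.** *A schedule is safe if and only if it is constant. No schedule meets all three requirements, although any two can be met together.*

The obstruction can be avoided by giving up a fixed number of rollouts per prompt.

**Proposition 2.** *For each sampled prompt, draw groups for that prompt until one is mixed, and apply (1) to that group with coefficient $\beta$. The resulting flow is safe, and it satisfies the conclusions for masked GRPO in Theorems 1 and 2. An update uses $G/m(p_x)$ rollouts in expectation.*

| Rule | Safe | KL per stage (two responses) | Stages |
|---|---|---|---|
| No penalty | yes | $\log(1/p_0)$ | $1$ |
| Unmasked | yes | at most $\sqrt{G-1}/\beta$ | $\Theta(\log(1/p_0))$ |
| Masked | no | at most $1+2/\beta$ | $\log^*(1/p_0)+O(1)$ |
| Resampled | yes | at most $1+2/\beta$ | $\log^*(1/p_0)+O(1)$ |

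It matters that the same prompt is resampled. Refilling the batch with fresh prompts only divides the masked field by $\mathbb E_xm(p_x)$, which leaves its trajectories unchanged.

## 4. Related Work

**Success amplification.** Mroueh (2025) analyzes unmasked GRPO with population statistics. His fixed points satisfy $\operatorname{logit}p-\operatorname{logit}p_0=1/(\beta\sqrt{p(1-p)+\varepsilon})$, a bounded gain for fixed $\varepsilon>0$. Part 1 of Theorem 1 is the finite-group analogue and is included for comparison.

Russo (2026) shows that a KL ball of fixed radius allows a rare action to reach probability $\Theta(1/\log(1/p_0))$. The lower bound in Theorem 2 iterates that estimate. What is new is that masked GRPO attains it with a fixed group size and a fixed penalty. Huang et al. (2026) study reference resets in terms of coverage and sample complexity.

**Implicit objectives.** Davis and Recht (2025) identify the transform $h$ that finite-group GRPO ascends. Bay and Yearick (2026) give the per-group identity and analyze unanimous groups, with the KL term set aside. Theorem 3 shows that the guarantee supplied by $h$ is lost once the KL coefficient depends on the group. Proposition 2 adapts the sample-until-success device that Davis and Recht analyze for the logarithmic objective.

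**Masking and adaptive penalties.** Cheng et al. (2026) observe that updates on zero-variance data are dominated by the KL term. Kaddour (2026) reports a task on which masking raises the error of a multi-epoch GRPO baseline. We do not claim that our mechanism explains that experiment. Lin et al. (2026) scale the KL coefficient by batch accuracy, a related rule that lies outside our per-group schedules. We know of no earlier bound on the number of masked stages, or characterization of the safe schedules.

**Techniques.** The loop in Lemma 2 is the classical way of moving transversally to a nonintegrable constraint, as in the Chow–Rashevskii theorem (Montgomery, 2002). We realize it with binary rewards through Bernstein polynomials.

## 5. An Example with Long Responses

The benefit of masking can be larger outside the tabular setting, and it persists under the token-level estimator. Take one prompt whose response consists of $n\ge2$ independent bits with a shared logit $\theta$. The reward is one exactly when all bits are one. Start from $\theta=0$, so that $p_0=2^{-n}$.

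**Theorem 4.** *For the exact KL gradient, and also for (3), the number of complete stages needed to reach $p\ge1/2$ satisfies*

$$S_{\rm masked}\le\Big\lceil\frac{\log n}{\log(1+c/2)}\Big\rceil,\qquad S_{\rm unmasked}\ge\frac{\beta(2^n-2)}{2n\sqrt G}-2 .$$

## 6. Conclusion and Discussion

Zero-variance masking changes the regularizer of GRPO and leaves its reward gradient unchanged. For independent tabular prompts, it amplifies rare successes as fast as any bounded KL budget permits. For prompts that share parameters, it removes the guarantee that constant coefficients provide.

Two points follow for practice. First, masking should be compared against a smaller constant $\beta$, since its only effect is on the penalty. Second, a safety guarantee is available with a constant coefficient or with resampling of the same prompt, but with no other schedule.

## Appendix A. Limitations

The results concern expected dynamics, and we report no experiments. We count stages rather than rollouts: observing a first success takes about $1/p_0$ samples from the initial policy, with or without the mask. Theorems 1 and 2 use the exact KL gradient and are not claimed for (3). The rewards in Theorem 3 are constructed for the purpose, and $\lambda_0$ is not explicit. That theorem excludes a general guarantee but does not say how often collapse occurs in language models.

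## Appendix B. Expected Updates

### B.1. Proof of Lemma 1

Condition on the rewards of the group. A correct response has mean score $\nabla p/p$, and an incorrect one has mean score $-\nabla p/(1-p)$. After division by $G$, the advantages of the correct responses sum to $a_k$ and those of the incorrect responses sum to $-a_k$. The reward term therefore has conditional mean $a_k\nabla p/(p(1-p))$. Averaging over $k$ gives the formula.

Since $a_0=a_G=0$, the polynomial $\mathbb Ea_k$ is divisible by $p(1-p)$. The binomial probabilities are linearly independent polynomials in $p$ that sum to one, so $B$ is constant only if $b$ is.

For mixed groups, $\sqrt{G-1}/G\le\sigma_k\le1/2$. Hence, for all $k$,

$$\frac{\sigma_k^2}{\sqrt{1/4+\varepsilon}}\le a_k\le\frac{G\sigma_k^2}{\sqrt{G-1}}.$$

The bounds on $w$ follow from $\mathbb E\sigma_k^2=(1-1/G)p(1-p)$. Finally, $u/\sqrt{u+\varepsilon}$ increases in $u$, so $a\le a_k\le\sigma_k\le1/2$ on mixed groups, and $\mathbb Ea_k=m\bar a$. ∎

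### B.2. Proof of Proposition 1

The flow is gradient ascent on $\mathbb E_x[h(p_x)-\beta K_x]$. The penalty is nonnegative and vanishes at the start of each stage. Thus $\mathbb E_xh(p_x)$ never falls below its value at the start of the stage, and hence never below its initial value. Now apply

$$w_-(1-p)\le h(1)-h(p)\le\sqrt{G-1}\,(1-p).$$

For independent tokens, the mean of (3) is $\nabla\mathsf{KL}(\pi_{\rm ref}\|\pi_\theta)$, and the same argument applies with this penalty. ∎

## Appendix C. Success Amplification

### C.1. Proof of Theorem 1

Write $\pi(y)=\pi_{\rm ref}(y)e^{\theta_y}/Z$ with $\theta=0$ initially, and let $\pi_{\min}=\min_y\pi_{\rm ref}(y)$. The probability of the prompt only rescales time. Let $\Psi$ be an antiderivative of $w/B$ on $(0,1)$, and put $U=\Psi(p)-K$. Then (2) reads $\dot\theta=B(p)\nabla U$, that is,

$$\dot\theta_y=B(p)\,\pi(y)\big[\Psi'(p)(r(y)-p)+\mathbb E_\pi\theta-\theta_y\big]. \tag{6}$$

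The field grows at most linearly, so the solution exists for all time. Along it, $U$ is nondecreasing and $\sum_y\theta_y=0$.

*Case 1: the algorithm is masked and $\sup_\tau p=1$.* Here $\Psi'(p)\ge c/(1-p)$, so $\Psi(p)\to\infty$ as $p\to1$. Since $0\le K\le\log(1/\pi_{\min})$, the function $U$ is unbounded above along the trajectory. By monotonicity it tends to infinity. As $\Psi(p)\ge U$, we obtain $p\to1$.

*Case 2: all other trajectories.* By Lemma 1, $p\Psi'(p)\le C_1$ along the trajectory for some finite $C_1$. Since $\max_y\theta_y\ge0$,

$$\mathbb E_\pi\theta=K+\log Z\ge\log\pi_{\min}.$$

Thus (6) is positive whenever $\theta_y<\log\pi_{\min}-C_1$. All coordinates are bounded below, and because they sum to zero they are also bounded above.

By LaSalle's invariance principle, the limit set is a nonempty, compact, connected set of critical points of $U$. At a critical point, $\theta_y=\Psi'(p)r(y)+\text{const}$, and therefore

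$$\operatorname{logit}p-\operatorname{logit}p_0=\Psi'(p). \tag{7}$$

Both sides are analytic on $(0,1)$, and only the right side is rational. The solutions of (7) are consequently isolated. Each determines at most one critical point with zero coordinate sum. The limit set is thus a single point.

By Lemma 1, equation (7) gives part 1 and equation (4). If $p_+\le1/2$, then (4) yields

$$c\le p_+(\operatorname{logit}p_+-\operatorname{logit}p_0)\le p_+\log(1/p_0).$$

Finally, $\pi_+/\pi_{\rm ref}$ depends only on the reward, so

$$\mathsf{KL}(\pi_+\|\pi_{\rm ref})=\mathrm{kl}(p_+\|p_0)\le\mathrm{kl}(p_+\|p_0)+\mathrm{kl}(p_0\|p_+)=(p_+-p_0)\Psi'(p_+). \tag{8}$$

For masked GRPO this is at most $1/(2\beta(1-p_+))$, which is at most $1/\beta$ when $p_+\le1/2$. ∎

### C.2. Proof of Theorem 2

*Part 1.* Consider a stage that does not end at $p=1$. Let $z$ and $z_+$ be its initial and final success logits. Equation (4) gives

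$$z_+-z\ \ge\ c\,(2+e^{z_+}+e^{-z_+}). \tag{9}$$

Put $X=ce^{-z}$ and $X_+=ce^{-z_+}$. Then $\log(X/X_+)\ge X_+$, so $X_+\le\max\{1,\log X\}$. Initially $X\le c/p_0$. After $\log^*(c/p_0)$ such stages we therefore have $X\le1$, that is, $z\ge\log c$.

By (9), each further stage adds at least $4c$ to $z$. After $\lceil\log_+(1/c)/(2c)\rceil$ more stages, $ce^z\ge1$. If the next stage did not end at $p=1$, then (9) would give $z_+-z\ge ce^{z_+}\ge e^{z_+-z}$, which is impossible.

*Part 2.* Sum part 1 of Theorem 1 over the stages.

*Part 3.* Let $p_j$ be the success probability of $\pi_j$. These are positive, since $p_S>0$ and the divergences are finite. Data processing gives

$$D\ge\mathrm{kl}(p_{j+1}\|p_j)\ge p_{j+1}\log(1/p_j)-\log2 .$$

Set $Y_j=2(D+1)/p_j$. Then $1/p_j\le e^{Y_{j+1}/2}$, and also $2(D+1)\le e^{D+1}\le e^{Y_{j+1}/2}$. Multiplying gives $Y_j\le e^{Y_{j+1}}$. Hence

$$\log^*(1/p_0)\le\log^*Y_0\le S+\log^*Y_S\le S+\log^*(4D+4).$$

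It remains to bound the movement of a masked stage with two responses. Let the stage start at probability $p_0$ and logit $z_0$. If $p_+\le1/2$, Theorem 1 applies. Otherwise, consider the scalar equation

$$\dot z=2m(p)\big[\bar a(p)-\beta p(1-p)(z-z_0)\big].$$

Its velocity is positive initially, and therefore at every point the solution visits. If $z_0<0$, the solution passes through $z=0$, which forces $-\beta z_0/4<1/2$. Thus $z_0>-2/\beta$ in every case. Since $p_+\ge p_0$,

$$\mathrm{kl}(p_+\|p_0)\le\log(1/p_0)=\log(1+e^{-z_0})\le1+2/\beta.\qquad∎$$

### C.3. Proof of Proposition 2

A group is mixed with probability $m(p_x)$, which gives the rollout count. The masked update vanishes on all other groups. Conditioning on a mixed group therefore divides its mean by $m(p_x)$.

With $\Psi'=w/(\beta m)$, the flow becomes $\dot\theta=\beta\nabla\mathbb E_x[\Psi(p_x)-K_x]$. As in B.2, $\mathbb E_x\Psi(p_x)$ never falls below its reference value. Since $\Psi$ is strictly increasing, the rule is safe.

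For tabular policies, the only change in (6) is that the positive prefactor $\beta m(p)$ becomes $\beta$. The field still grows at most linearly, because $\pi(y)|r(y)-p|\le p(1-p)$. The arguments in C.1 and C.2 apply with this prefactor. ∎

## Appendix D. Reward Collapse

We first build a path from high to low success along which the reward and penalty terms cancel exactly. A small perturbation then makes the flow follow it.

**Lemma 2.** *Let $I\subset(0,1)$ be an open interval containing $u_-<u_+$. Let $F$ be smooth on $I$ with $F'>0$, and let $B$ be a nonconstant polynomial. Let $\kappa$ be smooth on $\mathbb R$, with $\kappa(0)=0$ and $\kappa'>0$ on $(0,\infty)$.*

*There are $T>0$ and a smooth path $(u_1,u_2,g):\mathbb R\to I^2\times\mathbb R$ that equals $(u_+,u_+,0)$ on $(-\infty,0]$, equals $(u_-,u_-,0)$ on $[T,\infty)$, and satisfies*

$$\big(F(u_1)+F(u_2)\big)'=B(u_1)\,\kappa'(g)\,g'. \tag{10}$$

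*Proof.* Two kinds of move satisfy (10).

- An *exchange* fixes $g$ and moves $u_1$ monotonically, keeping $F(u_1)+F(u_2)$ constant.
- A *shift* fixes $u_1$ and moves $g$. It changes $F(u_2)$ by $B(u_1)$ times the change in $\kappa(g)$.

Choose $\Delta>0$ with $[F(u_-)-\Delta,F(u_+)+\Delta]\subset F(I)$, and fix $u\in\{u_-,u_+\}$. A nonconstant polynomial is nonconstant on every interval. So there are $u_{\rm lo},u_{\rm hi}\in I$ with $B(u_{\rm lo})<B(u_{\rm hi})$ whose $F$-values are within $\Delta/2$ of $F(u)$.

Starting from $(u_1,g)=(u,0)$, perform the following loop:

1. Exchange $u_1$ to $u_{\rm lo}$.
2. Shift $g$ to a value $g_0>0$.
3. Exchange $u_1$ to $u_{\rm hi}$.
4. Shift $g$ back to $0$.
5. Exchange $u_1$ back to $u$.

The loop restores $(u_1,g)$ and lowers $F(u_2)$ by $(B(u_{\rm hi})-B(u_{\rm lo}))\kappa(g_0)$. For a large integer $M$, choose $g_0$ so that this amount equals $(F(u_+)-F(u_-))/M$.

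During a loop, $F(u_2)$ differs from its value at the start of that loop by at most $\Delta/2+2\kappa(g_0)\max_{[0,1]}|B|$. This is at most $\Delta$ for large $M$. Hence $M$ loops take $u_2$ from $u_+$ to $u_-$ without leaving $I$.

Use these loops with $u=u_+$ to reach $(u_+,u_-,0)$. One exchange leads to $(u_-,u_+,0)$. The loops with $u=u_-$ then lead to $(u_-,u_-,0)$. Parametrize each of the finitely many moves so that all derivatives vanish at its endpoints. Their concatenation is smooth. ∎

In both parts of Theorem 3 we take $u_+=1-\delta/2$ and $u_-=\delta/2$. The polynomial $B$ is that of the schedule $b$, and is nonconstant by Lemma 1. Given $T$ from Lemma 2, set

$$\zeta(s)=\frac1{1+(s-T-2)^2}-\frac1{1+(T+2)^2}.$$

Then $|\zeta|\le1$ and $\zeta(0)=0$. Also $\zeta'>0$ for $s<T+2$ and $\zeta'<0$ for $s>T+2$.

### D.1. Proof of Theorem 3(a)

Let $F$ be an antiderivative of

$$w(p)-B(p)(\operatorname{logit}p-\operatorname{logit}u_+).$$

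Since $B\ge0$, we have $F'\ge w_-$ on $(0,u_+]$. Thus $F'>0$ on an open interval $I$ containing $[u_-,u_+]$. Apply Lemma 2 with $\kappa(t)=\mathrm{kl}(\varsigma(t)\|1/2)$, whose derivative is $t\,\varsigma'(t)$. For small $\omega>0$, define

$$p_1(\theta)=u_1(\theta),\qquad p_2(\theta)=F^{-1}\big(F(u_2(\theta))+\omega\zeta(\theta)\big).$$

Both functions take values in a compact subset of $I$ and equal $u_+$ at $\theta=0$.

A response consists of two independent bits. The first is the reward, and equals one with probability $p_x(\theta)$. The second has logit $g(\theta)$ on prompt 1 and is fair on prompt 2. With the reference at $\theta=0$,

$$K_1=\mathrm{kl}(p_1\|u_+)+\kappa(g),\qquad K_2=\mathrm{kl}(p_2\|u_+).$$

Since $\partial_p\mathrm{kl}(p\|u_+)=\operatorname{logit}p-\operatorname{logit}u_+$, equations (2) and (10) give

$$2\dot\theta=\big(F(p_1)+F(p_2)\big)'-B(p_1)\kappa'(g)g'=\omega\zeta'(\theta).$$

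Thus $\theta$ increases to $T+2$. At that point $p_1=\delta/2$, and $p_2\le\delta$ if $\omega$ is small enough. ∎

### D.2. Proof of Theorem 3(b)

Consider a bit with logit $t$ and reference logit $\bar t$. Its mean KL gradient is

$$\chi(t,\bar t)=\begin{cases}\varsigma'(t)(t-\bar t)&\text{for the exact KL,}\\ \varsigma(t)-\varsigma(\bar t)&\text{for the estimator (3).}\end{cases}$$

In both cases $\chi$ is smooth and has the sign of $t-\bar t$. Apply Lemma 2 with $I=(0,1)$, $F=h$ and $\kappa(t)=\int_0^t\chi(u,0)\,du$. Note that $\kappa'(0)=0$.

**Step 1: a planar field that follows the path.** Write $\theta=(s,t)$. Let $\xi:\mathbb R\to[0,1]$ be smooth, equal to $0$ for $s\le T$ and to $1$ for $s\ge T+1$. For $0<\omega\le1$, put

$$\nu(s)=B(u_1)\kappa'(g)+\frac{\omega\zeta'g'}{1+g'^2}.$$

This function vanishes outside $[0,T]$ and is bounded uniformly in $\omega$. Define target success probabilities by $q_1(s,t)=u_1(s)$ and

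$$h(q_2(s,t))=h(u_2(s))+\omega\zeta(s)+\omega\,\nu(s)\tanh\frac{t-g(s)}{\omega}-\omega\,\xi(s)\frac{t^2}{1+t^2}. \tag{11}$$

The last three terms are uniformly $O(\omega)$. Fix $\omega$ small enough that $q_2$ is well defined, takes values in a compact subset of $(0,1)$, and satisfies $|q_2-u_2|\le\delta/4$. Set

$$\Phi=h(q_1)+h(q_2),\qquad V_{\bar t}=\nabla\Phi-\big(0,\ B(q_1)\chi(t,\bar t)\big).$$

On the graph $t=g(s)$, the last term of (11) has zero gradient, because either $\xi=\xi'=0$ or $t=0$. By (10), on this graph,

$$\partial_s\Phi=B(u_1)\kappa'(g)g'+\omega\zeta'-\nu g',\qquad\partial_t\Phi=\nu .$$

Substituting $\nu$ gives

$$V_0(s,g(s))=\frac{\omega\zeta'(s)}{1+g'(s)^2}\,\big(1,\,g'(s)\big).$$

This vector is tangent to the graph. The solution of $2\dot\theta=V_0$ from the origin therefore stays on the graph and converges to $(T+2,0)$. Choose $\tau_0$ so that at time $\tau_0$ it lies in the interior of

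$$R=[T+1,T+3]\times[-1,1].$$

**Step 2: a trap that survives reference swaps.** On $R$,

$$\Phi=2h(u_-)+\omega\zeta(s)-\omega\,\frac{t^2}{1+t^2}.$$

On each side of $R$, the outward component of $\nabla\Phi$ is at most $-\gamma_0$, for some $\gamma_0>0$. If $|\bar t|\le1$, the KL term of $V_{\bar t}$ has nonpositive outward component on every side. So $V_{\bar t}$ satisfies the same bound for all $|\bar t|\le1$.

**Step 3: a log-linear policy with binary rewards.** Let $\Omega$ be a compact rectangle containing $R$ and the unit neighborhood of the trajectory in Step 1. Using a cutoff, choose smooth $Q_x:[0,1]^2\to[0,1]$ with $Q_x(\varsigma(s),\varsigma(t))=q_x(s,t)$ on $\Omega$.

A response consists of four blocks of independent bits:

1. $n$ bits with logit $s$;
2. $n$ bits with logit $t$;
3. $\ell$ fair bits;
4. $N=\lfloor1/\lambda\rfloor$ bits, which have logit $t$ on prompt 1 and are fair on prompt 2.

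This policy is log-linear in $(s,t)$, with bit counts as features. Let $i$ and $j$ count the ones in the first two blocks. The reward on prompt $x$ is one exactly when the integer encoded by the third block is less than $2^\ell Q_x(i/n,j/n)$. The fourth block does not affect the reward.

Given $(i,j)$, the success probability is within $2^{-\ell}$ of $Q_x(i/n,j/n)$. For fixed $n$ and $\ell\to\infty$, $p_x$ thus converges in $C^1(\Omega)$ to the Bernstein polynomial of $Q_x$, evaluated at $(z_1,z_2)=(\varsigma(s),\varsigma(t))$.

As $n\to\infty$, this polynomial converges to $Q_x$ in $C^1$. Indeed, its derivative in $z_1$ is

$$\mathbb E\Big[n\Big(Q_x\big(\tfrac{i+1}n,\tfrac jn\big)-Q_x\big(\tfrac in,\tfrac jn\big)\Big)\Big],\qquad i\sim\mathrm{Bin}(n-1,z_1),\quad j\sim\mathrm{Bin}(n,z_2).$$

The mean value theorem and Chebyshev's inequality show that this tends uniformly to $\partial_1Q_x$. The other derivative and the values are handled in the same way.

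Consequently, for any $\gamma>0$ we can fix $n$ and $\ell$, independently of $\lambda$, with $\|p_x-q_x\|_{C^1(\Omega)}\le\gamma$.

**Step 4: the actual flow.** Use the schedule $\lambda b$, and let both $\theta$ and the reference $(\bar s,\bar t)$ lie in $\Omega$. Either KL gradient is a sum over bits, and we treat the blocks in turn.

The first two blocks contribute $O(\lambda n)$ to the mean update, uniformly on $\Omega\times\Omega$. Fair bits contribute nothing. The fourth block is independent of the group's rewards, so on prompt 1 it contributes exactly $-\lambda NB(p_1)\chi(t,\bar t)$ to the second coordinate. Since $|\lambda N-1|\le\lambda$,

$$2\dot\theta=V_{\bar t}(\theta)+O(\gamma+\lambda n),$$

with a constant independent of $\gamma\le1$, $n$, $\ell$ and $\lambda\le1$. Choose $\gamma$ small, then $n$ and $\ell$, and then $\lambda_0$. The error is then as small as we wish for all $\lambda\le\lambda_0$.

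Start at the origin, so that $\bar t=0$ in the first stage. The field $V_0$ is Lipschitz on $\Omega$. For a small enough error, Grönwall's inequality shows that the actual solution stays in $\Omega$ up to time $\tau_0$ and lies in $R$ at that time.

Take the error also smaller than $\gamma_0$. By Step 2, the actual field points strictly into $R$ whenever the reference is the origin or a point of $R$. The solution therefore remains in $R$ for the rest of the first stage and, by induction, in every later stage.

Finally, take $\gamma\le\delta/4$. Then $p_x\ge1-\delta$ at the origin and $p_x\le\delta$ on $R$. The solution never leaves the compact set $\Omega$. For small $\gamma$, both $p_x$ are bounded away from $0$ and $1$ there. ∎

### D.3. Proof of Corollary 1

Constant schedules are safe by the argument in B.2, since $h$ is strictly increasing. Nonconstant schedules are unsafe by Theorem 3(a).

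If $b\equiv0$, the two-response flow is $\dot z=2w(p)p(1-p)>0$. One stage reaches $p=1$ and moves a KL distance $\log(1/p_0)$. This schedule is safe and fast, but its movement is unbounded.

If $b\equiv\beta>0$, then (8) bounds the movement by $\sqrt{G-1}/\beta$, and part 2 of Theorem 2 excludes fast amplification.

The masked schedule is fast and has bounded movement by parts 1 and 3 of Theorem 2. ∎

## Appendix E. Proof of Theorem 4

Write $q=\varsigma(\theta)$, so that $p=q^n$ and $dp/d\theta=np(1-q)$. Bars denote values at the current reference. In each stage the scalar flow starts with positive velocity. It therefore increases to the first zero of the velocity, or to infinity. In particular $\theta\ge\bar\theta\ge0$.

For one bit, the exact KL gradient is $q(1-q)(\theta-\bar\theta)$. The corresponding term of (3) equals $(q-\bar q)(1-q)/q$ if the bit is one and $(q-\bar q)q/(1-q)$ if it is zero. Its mean is $q-\bar q$. Since $q\ge1/2$ and $\varsigma$ is concave on $[0,\infty)$,

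$$\tfrac12(1-q)(\theta-\bar\theta)\le q(1-q)(\theta-\bar\theta)\le q-\bar q. \tag{12}$$

**Masked GRPO.** Suppose $p\le1/2$. Given that a specified bit is zero, the group is mixed with probability $1-(1-p)^{G-1}$, which is at most $m(p)$. The masked mean of one term of (3) is therefore at most

$$(q-\bar q)\Big[\frac{1-q}{q}\,m(p)+q\,m(p)\Big]\le2m(p)(q-\bar q).$$

By (12), the same bound holds for the exact gradient. Lemma 1 now gives

$$\dot\theta\ge n\,m(p)\big[a(1-q)-2\beta(q-\bar q)\big].$$

A stage that ends with $p<1/2$ must therefore end with $1-q\le(1-\bar q)/(1+c/2)$. After $\lceil\log n/\log(1+c/2)\rceil$ such stages we would have $1-q\le1/(2n)$. This implies $p\ge1-n(1-q)\ge1/2$, a contradiction.

**Unmasked GRPO.** By Lemma 1 and (12), for either KL gradient,

$$\dot\theta\le n(1-q)\big[\sqrt G\,p-\tfrac\beta2(\theta-\bar\theta)\big].$$

Set $\Lambda=2n\sqrt G/\beta$, and suppose $1/\bar p\ge2\Lambda$. Since $d\log p/d\theta\le n/2$, at the point $\theta=\bar\theta+4\sqrt G\,\bar p/\beta$ we have $p\le\bar pe^{\Lambda\bar p}<2\bar p$. The velocity is negative there, so the stage ends before this point. Hence

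$$1/p_+\ge e^{-\Lambda\bar p}/\bar p\ge1/\bar p-\Lambda .$$

Thus $1/p$ starts at $2^n$ and falls by at most $\Lambda$ per stage until it first drops below $2\Lambda+2$. Reaching $p\ge1/2$ requires such a drop. It therefore takes at least $(2^n-2)/\Lambda-2$ stages. ∎
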